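# Fast Uncoupled Dynamics Need About log *n* Bits of Correlation to Guarantee Equilibrium in *n*-Player Games

Claude

*Autonomous unpublished manuscript*

Players who know only their own payoffs can quickly find a correlated equilibrium, but in general not a Nash equilibrium. Sergiu Hart and Andreu Mas-Colell (2003, footnote 19) suggested informally that a "Coordination Conservation Law" lies behind contrasts of this kind: coordination that is kept out of the adjustment process has to reappear in the equilibrium. This invites a quantitative question. How much correlation does it take? Would it be enough, say, to let otherwise independent choices depend on one toss of a coin?

We answer the question for games with $n$ players and two actions each. To guarantee a correlated equilibrium with polynomial communication, the amount required is $\log n$ bits, up to a term of order $\log\log n$. In particular, no such procedure can guarantee a mixture of $n^{0.99}$ product distributions when $n$ is large, although a single product distribution (a Nash equilibrium) would always do. The known upper bound of $2n+1$, which comes from merely counting the incentive constraints, is therefore optimal up to logarithmic factors. These statements follow from one inequality that ties the correlation in the equilibrium to the communication in the dynamic.

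The obstacle is purely informational. The players may randomize, remember everything, and compute without limit, and no complexity hypothesis is used. The result concerns the worst case over games, and dynamics in which finitely many bits are observed per period. Earlier work is discussed in Section IV.

## I. The Model

There are $n\ge2$ players. Player $j$ chooses an action $s^j\in\{-1,1\}$ and receives $u^j(s)$. Let $\mathcal U_n$ be the family of all such games whose payoffs are multiples of $1/n$ in $[-1,1]$. A distribution $\mu$ on action profiles is an **$\varepsilon$-correlated equilibrium** if

$$\mathbb E_\mu\big[u^j(b,s^{-j})-u^j(s)\big]\le\varepsilon\quad\text{for all } j \text{ and all } b\in\{-1,1\}.\tag{1}$$

Since there are only two actions, for $\varepsilon=0$ these are the usual conditions for a correlated equilibrium.

We measure the correlation in $\mu$ by the size of a signal that accounts for it. A *signal* is a finite-valued random variable $W$ distributed jointly with $s\sim\mu$. The players need not observe it. Write $H$ for entropy and $I$ for mutual information, and let $\log$ be to base 2. Call $\mu$ **$(h,\tau)$-simple** if some signal satisfies

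$$I(W;s)\le h\qquad\text{and}\qquad \sum_j H(s^j\mid W)-H(s\mid W)\le\tau .\tag{2}$$

The second expression is the correlation that the signal leaves unexplained. It equals the average relative entropy of the conditional law of $s$ with respect to the product of its marginals. It vanishes exactly when the actions are independent given $W$.

The infimum of the $h$ for which $\mu$ is $(h,0)$-simple is the **common information** of $\mu$, the $n$-variable form of the notion of Aaron D. Wyner (1975). The **rank** of $\mu$ is the least number of product distributions of which it is a mixture. A distribution of rank $k$ is $(\log k,0)$-simple. The Nash equilibria are the $(0,0)$-simple correlated equilibria.

An **uncoupled procedure** is a protocol in which the players broadcast bits. The public history consists of a public random string and the bits sent so far. It determines who speaks next and when the procedure stops. What a player says may depend on the public history, on his private randomness, and on his own payoff function, but on no other payoff function. The **cost** $C$ is the maximal number of bits sent.

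At the end, the public history determines a lottery $\lambda$ over a finite set of states. Each player $j$ uses his own information to choose a mixed action $x^j(t)$ for each state $t$, which he need not announce. The **outcome** is

$$\mu=\sum_t\lambda(t)\,x^1(t)\otimes\cdots\otimes x^n(t).\tag{3}$$

Every distribution can be written in this way, and the signal in (2) need not be the state in (3). The procedure **attains** $(h,\tau,\varepsilon)$ if, in every game in $\mathcal U_n$, its outcome is an $(h,\tau)$-simple $\varepsilon$-correlated equilibrium with probability at least $2/3$.

Our main result is the following conservation law.

**THEOREM 1:** *There is an absolute constant $c>0$ such that, for all $n\ge 2$ and $h,\tau,\varepsilon\ge0$, every uncoupled procedure of cost $C$ that attains $(h,\tau,\varepsilon)$ satisfies*

$$2^h\,\big(1+\tau+n\varepsilon^2\big)\,\big(\log(n+C)\big)^{18}\ \ge\ c\,n .$$

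The matching upper bound is a consequence of known results. Its proof is recalled in the Appendix.

**PROPOSITION 2:** *There is a deterministic uncoupled procedure, of cost polynomial in $n$, whose outcome in every game in $\mathcal U_n$ is a correlated equilibrium supported on at most $2n+1$ profiles. For $0<\varepsilon\le1$, the same cost suffices for an $\varepsilon$-correlated equilibrium supported on at most $\lceil 8\ln(4n)/\varepsilon^2\rceil$ profiles.*

Taking $\tau=0$ in Theorem 1 and comparing the two bounds gives:

**COROLLARY 3:** *Fix a polynomial bound on the cost that is at least the one in Proposition 2, and let $0\le\varepsilon\le1$. Among procedures within this bound that reach an $\varepsilon$-correlated equilibrium in all games in $\mathcal U_n$, the least common information that can be guaranteed (with probability $2/3$) is*

$$\log\min\{n,\,1/\varepsilon^2\}\ \pm\ O(\log\log n).$$

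*The least rank that can be guaranteed is $\min\{n,1/\varepsilon^2\}$, up to a factor $(\log n)^{O(1)}$.*

Now consider a discrete-time **uncoupled dynamic**. In period $t$, player $j$ plays a mixed action $x^j(t)$ that depends only on $u^j$ and on the past realized profiles. Running it for $T$ periods is a procedure of cost $nT$. Let the states in (3) be the periods, with any weights determined by the history of play. For instance, $\mu$ may be the average over the last $k$ periods. Theorem 1 gives:

**COROLLARY 4:** *Fix $\delta>0$. Suppose that in every game in $\mathcal U_n$, with probability at least $2/3$, this average is an $n^{-1/2}$-correlated equilibrium with common information at most $(1-\delta)\log n$. Then $T\ge 2^{\Omega(n^{\delta/18})}$ for large $n$.*

The bound on common information holds automatically if the average involves at most $n^{1-\delta}$ periods.

The next two sections prove Theorem 1. Section II constructs a vector field in a space of very high dimension. Unless a hidden path has been followed to its end, the field always pushes on some coordinate, and these pushes can hardly cancel. Section III compresses the field into an $n$-player game. In equilibrium the pushes must then be spread over about $n$ coordinates, whereas independent play confines them to a few. The signal has to make up the difference.

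## II. A Field That Follows a Hidden Path

Let $d$ be a large integer. Put $M:=2^d$, and let $A:=\{0,1\}^d$ be the set of *labels*. A *cell* is a pair $(m,a)$ of a *level* $m\in\{1,\dots,M-1\}$ and a label $a$. Each cell carries a *record* $z(m,a)\in\{-1,1\}^{2\ell}$. One party, Alice, knows the first $\ell$ entries of every record. Another, Bob, knows the last $\ell$.

A public map, $\operatorname{next}$, sends $\{-1,1\}^{2\ell}$ onto $A\cup\{\bot\}$. The input $z$ is **legal** if there are labels $v_1=0,v_2,\dots,v_M$ such that, at every level $m$,

$$\operatorname{next}(z(m,v_m))=v_{m+1},\qquad \operatorname{next}(z(m,a))=\bot\ \text{ for } a\ne v_m .$$

**LEMMA 5:** *There is a constant $c_0>0$ such that, for all large $d$, one can choose $\ell=O(d^2)$ and the map $\operatorname{next}$ with the following property. Every randomized protocol by which Alice and Bob find $v_M$ with probability at least $0.6$ on each legal input has cost at least $c_02^d$.*

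This is a routine application of a lifting theorem; see the Appendix.

Fix a legal input. The set $R$ of *registers* consists of a *label register* $(m,a)$ and *record registers* $(m,a,i)$, $1\le i\le2\ell$, for every cell. Put

$$\Lambda:=(2\ell+2)d^2=O(d^4),$$

and note that $\log(2|R|)\le\Lambda$. A point $y\in\mathbb R^R$ is to be thought of as a tentative description of parts of the path. We read it through five families of functions of $y$.

* The *margin* $e(m,a)$ is $y(m,a)$ minus the $d$-th largest of the numbers $y(m,a')$, $a'\in A$. At each level, fewer than $d$ labels have positive margin, and at least $d$ have nonnegative margin.

* The evidence that $a$ is on the path at level $m$ and is followed by $a'$ is
$$L(m,a,a'):=\min\Big\{e(m,a),\ \max_{\zeta:\ \operatorname{next}(\zeta)=a'}\ \min_i\ \zeta_i\,y(m,a,i)\Big\}.$$
If it is positive, then $\operatorname{next}$ maps the sign vector of $y(m,a,\cdot)$ to $a'$.

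* The *strength* of level $m$ is $g(m):=\max_{a,a'}L(m,a,a')$.

* Arrange the $2^d-1$ levels in the complete binary search tree with root $M/2$. The *reach* $r(m)$ is the minimum of $3$, of $g(m')-6$ over the ancestors $m'<m$ of $m$, and of $6-g(m')$ over the ancestors $m'>m$.

* The *credit* $V(m,a)$ is the maximum, over $a'\in A$, of the numbers
$$\min\{r(m),L(m,a,a')\}\qquad\text{and (if } m\ge2)\qquad\min\{r(m-1),L(m-1,a',a)\}.$$
The one exception is the starting cell, for which $V(1,0):=3$.

All these functions are 2-Lipschitz for $\|\cdot\|_\infty$, and none depends on the input $z$.

Write $[t]:=\min\{1,\max\{0,t\}\}$, and define the weights

$$\alpha(m,a,i):=\big[\min\{r(m)-1,\ e(m,a)-1,\ 10-z_i(m,a)\,y(m,a,i)\}\big],$$

$$\beta_0(m,a):=\big[\min\{V(m,a)-2,\ 10-e(m,a)\}\big],\qquad \beta:=\frac{\beta_0}{\max\{1,\|\beta_0\|_1\}} .$$

Let $p_m$ be the probability distribution on $A$ with $p_m(a)$ proportional to $\exp(\min\{e(m,a),0\})$. Its normalizing sum is at least $d$, so $p_m(a)\le1/d$. The field $f=f(y)\in\mathbb R^R$ is

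$$f(m,a,i):=z_i(m,a)\,\alpha(m,a,i),\qquad f(m,a):=\beta(m,a)-p_m(a)\sum_{a'}\beta(m,a').$$

In words, the records of promising cells are pushed toward their correct values. Labels with good credit are pushed up, at the expense of many competitors at once.

Call a record register $(m,a,i)$ *active* at $y$ if $r(m)>0$ and $e(m,a)>0$. Call a label register $(m,a)$ *active* if $V(m,a)>0$.

**LEMMA 6:** *Let $y,y'\in\mathbb R^R$ with $\eta:=\|y-y'\|_\infty\le1/2$. Then:*

*(i) At most $\Lambda$ registers are active at $y$, and the weights $\alpha,\beta_0,\beta$ at $y'$ vanish on all other registers.*

*(ii) $\|f(y)\|_1\le\Lambda$ and $\|f(y)-f(y')\|_1\le10\Lambda\eta$.*

*(iii) $\langle f(y),y\rangle\le10\Lambda$.*

PROOF:
(i) Two levels on opposite sides of a common ancestor cannot both have positive reach. The levels with $r(m)>0$ thus lie on one branch, and there are at most $d$ of them. Hence at most $d(d-1)$ cells have $r(m)>0$ and $e(m,a)>0$. For each of these cells, $L(m,a,a')>0$ holds for at most one $a'$. Each therefore accounts for $2\ell$ active record registers and at most two active label registers. With the starting cell, the total is at most $\Lambda$.

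A positive weight at $y'$ requires $r(m)>1$ and $e(m,a)>1$ there for a record register, and $V(m,a)>2$ for a label register. These functions differ by at most 1 between $y$ and $y'$, so the register is active at $y$.

(ii) We have $\|\alpha\|_1\le2\ell d^2$ and $\|\beta\|_1\le1$, which gives the first bound. By (i), the changes in $\alpha$ and $\beta_0$ between $y$ and $y'$ have total $\ell_1$-norm at most $2\Lambda\eta$. The map $\beta_0\mapsto\beta$ is the radial retraction onto the unit ball, which is 2-Lipschitz. Each $\ln p_m(a)$ changes by at most $4\eta$, so $p_m$ changes in $\ell_1$-norm by at most $\exp(4\eta)-1\le13\eta$. Altogether $f$ changes by at most $8\Lambda\eta+13\eta\le10\Lambda\eta$.

(iii) If $\alpha(m,a,i)>0$ then $z_i(m,a)y(m,a,i)<10$. The record registers thus contribute at most $20\ell d^2$.

Since $\sum_af(m,a)=0$, on the label registers we may replace $y(m,a)$ by $e(m,a)$. If $\beta(m,a)>0$ then $e(m,a)<10$. Moreover $e(m,a)\ge\ln p_m(a)$, so $\sum_ap_m(a)e(m,a)\ge-\ln|A|\ge-d$. The label registers thus contribute at most $10+d\le20d^2$. □

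Call a register **true** if it is a record register or one of the label registers $(m,v_m)$. Define $\omega=\omega(y)\in\mathbb R^R$ to equal $\alpha$ on the record registers, $\beta$ on the true label registers, and $0$ elsewhere.

Put $\sigma(m,a,i):=z_i(m,a)$ and $\sigma(m,v_m):=1$. These signs do not depend on $y$. Since $p_m(v_m)\le1/d$ and $\|\beta\|_1\le1$, every set $B$ of true registers satisfies

$$\sum_{\kappa\in B}\omega(\kappa)\ \le\ \sum_{\kappa\in B}\sigma(\kappa)f(\kappa)+\frac1d\qquad\text{at every } y.\tag{4}$$

This is the sense in which pushes can hardly cancel.

Call $y$ **revealing** if $e(M-1,v_{M-1})>0$. A revealing point narrows the last cell of the path down to fewer than $d$ candidates.

**LEMMA 7:** *If $y$ is not revealing, then $\|\omega(y)\|_1\ge1$.*

PROOF:
We may assume that no coordinate of $\alpha$ equals 1. Then every cell with $r(m)\ge2$ and $e(m,a)\ge2$ satisfies $z_i(m,a)y(m,a,i)>9$ for all $i$. This has two consequences.

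(a) If $\min\{r(m),L(m,a,a')\}\ge2$, then $a=v_m$ and $a'=v_{m+1}$. Indeed, the sign vector of $y(m,a,\cdot)$ is $z(m,a)$, and $\operatorname{next}$ maps it to $a'\neq\bot$.

(b) If $r(m)\ge2$ and $g(m)\le9$, then $e(m,v_m)\le9$. Otherwise we would have $L(m,v_m,v_{m+1})>9$.

By (a), $\beta_0$ vanishes off the true registers. It is thus enough to find a level with $\beta_0(m,v_m)=1$, for then $\|\omega\|_1\ge\|\beta\|_1=1$. By (b), it is enough to find a level with

$$r(m)=3,\qquad g(m)\le9,\qquad V(m,v_m)\ge3.\tag{5}$$

Descend the tree from the root. At $m$, go right if $g(m)\ge9$, go left if $g(m)\le3$, and stop otherwise. Every level visited has reach 3.

Suppose the descent stops at $m$. Then $3<g(m)<9$, so $L(m,a,a')>3$ for some $a,a'$. By (a), $a=v_m$, and (5) holds.

Otherwise the descent leaves the tree between two consecutive integers $m-1$ and $m$, where $1\le m\le M$. If $m\ge2$, it went right at $m-1$, and (a) gives $L(m-1,v_{m-1},v_m)\ge9$. Since $y$ is not revealing, this excludes $m=M$. The descent therefore went left at $m$, so $r(m)=3$ and $g(m)\le3$. Finally, $V(m,v_m)\ge3$, by the inequality just obtained if $m\ge2$ and by definition if $m=1$. Again (5) holds. □

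## III. From the Field to a Game

Divide the players into a team for Alice and a team for Bob, each with at least $n/3$ members. Assign to Alice the label registers and the record registers with $i\le\ell$. Assign the remaining registers to Bob. At any $y$, each party can compute the coordinates of $f(y)$ assigned to it without knowing the other's input.

The compression rests on a standard property of random matrices.

**LEMMA 8:** *There is an $n\times R$ matrix $\Phi$ with entries in $\{-1,0,1\}$, whose $j$-th row $\phi_j$ is supported on the registers of $j$'s party, such that*

$$\|q\|_2\le7\Big(\frac{\|\Phi q\|_1}{n}+\sqrt{\frac\Lambda n}\,\|q\|_1\Big)\qquad\text{for all } q\in\mathbb R^R .$$

PROOF:
Consider one team, of size $n'\ge n/3$, and vectors $q$ supported on its registers. Fill its block of $\Phi$ with independent uniform signs. Khintchine's inequality gives $\mathbb E|\langle\phi_j,q\rangle|\ge\|q\|_2/\sqrt2$. Let $\xi_j$ be further independent uniform signs. The symmetrization and contraction inequalities (Michel Ledoux and Michel Talagrand, 1991, Chs. 4 and 6) give

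$$\mathbb E\sup_{\|q\|_1\le1}\frac1{n'}\sum_j\Big(\mathbb E|\langle\phi_j,q\rangle|-|\langle\phi_j,q\rangle|\Big)\ \le\ 2\,\mathbb E\Big\|\frac1{n'}\sum_j\xi_j\phi_j\Big\|_\infty\ \le\ 2\sqrt{\frac{2\ln(2|R|)}{n'}} .$$

The last step is the usual bound on a maximum of sub-Gaussian variables. Hence some choice of signs satisfies, for all such $q$,

$$\|q\|_2\le3\sqrt2\,\|\Phi q\|_1/n+4\sqrt{3\Lambda/n}\,\|q\|_1 .$$

Adding the inequalities for the two blocks completes the proof. □

Fix such a $\Phi$, independently of the input. For $x\in\mathbb R^n$ put

$$\theta:=4\sqrt{\frac{\Lambda(1+\tau)}n},\qquad y(x):=\frac{\Phi^{\mathsf T}x}{\theta n},\qquad F_j(x):=\big\langle\phi_j,\,f(y(x))\big\rangle .$$

By Lemma 6(ii), $|F_j|\le\Lambda$. Let $G_j(s^{-j})$ be $F_j(0,s^{-j})/\Lambda$ rounded to a nearest multiple of $1/n$, where $(0,s^{-j})$ is $s$ with its $j$-th coordinate replaced by 0. The game $\Gamma(z)$ has payoffs

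$$u^j(s):=s^j\,G_j(s^{-j}).$$

It belongs to $\mathcal U_n$, and each team's payoff functions depend only on its own party's input.

**LEMMA 9:** *If $\mu$ is an $\varepsilon$-correlated equilibrium of $\Gamma(z)$, then $\bar f:=\mathbb E_\mu f(y(s))$ satisfies*

$$\|\bar f\|_2\le\Delta:=231\,\Lambda(\theta+\varepsilon).$$

PROOF:
The points $y(s)$ and $y(0,s^{-j})$ are at sup-distance at most $1/(\theta n)$, and $1/(\theta n)\le\min\{1/2,\theta\}$. Also $1/n\le\theta$. Lemma 6(ii) therefore gives

$$|F_j(s)-\Lambda G_j(s^{-j})|\le11\Lambda\theta .$$

The two conditions (1) for player $j$ say that $|\mathbb EG_j|\le\mathbb E[s^jG_j]+\varepsilon$. Hence

$$|\langle\phi_j,\bar f\rangle|=|\mathbb EF_j|\le\mathbb E[s^jF_j]+22\Lambda\theta+\Lambda\varepsilon .$$

By Lemma 6(iii), at every profile $s$,

$$\frac1n\sum_js^jF_j(s)=\theta\,\big\langle f(y(s)),\,y(s)\big\rangle\le10\Lambda\theta .$$

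Averaging over $j$ thus yields $\|\Phi\bar f\|_1/n\le32\Lambda\theta+\Lambda\varepsilon$. Since $\sqrt{\Lambda/n}\,\|\bar f\|_1\le\Lambda\theta$, the claim follows from Lemma 8. □

The next lemma shows that an equilibrium with little correlation gives away the end of the path.

**LEMMA 10:** *Let $n\le2^d$, and let $\mu$ be an $(h,\tau)$-simple $\varepsilon$-correlated equilibrium of $\Gamma(z)$. If $y(s)$ is revealing with $\mu$-probability at most $1/d$, then*

$$2^h\,(1+\tau+n\varepsilon^2)\,d^2\Lambda^4\ge c_1n,$$

*where $c_1>0$ is an absolute constant.*

PROOF:
Let $W$ be a signal satisfying (2). Define a random variable $Z$ from $s$, using fresh randomness, as follows. If $y(s)$ is revealing, put $Z:=*$. Otherwise let $Z$ be a register drawn with probabilities proportional to $\omega(y(s))$. By Lemma 7,

$$\Pr(Z=\kappa)\le\mathbb E\,\omega(\kappa)\quad\text{for every register }\kappa .$$

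We estimate $H(Z)$ from both sides.

*Equilibrium makes $H(Z)$ large.* Put $K:=(d\Delta)^{-2}$, and let $B$ be the set of registers $\kappa$ with $\Pr(Z=\kappa)>1/K$. These registers are true, and $|B|\le K$. Take expectations in (4) and apply the Cauchy–Schwarz inequality and Lemma 9:

$$\Pr(Z\in B)\le\sqrt{|B|}\,\|\bar f\|_2+\frac1d\le\frac2d .$$

With probability at least $1-3/d$, then, $Z$ takes a value whose probability is at most $1/K$. If $K\ge1$ this gives $H(Z)\ge(1-3/d)\log K$. Now $\Delta\ge n^{-1/2}$, so $\log K\le\log n\le d$. We conclude that

$$H(Z)\ge\log K-3,\tag{6}$$

which also holds trivially if $K<1$.

*Near-independence makes $H(Z\mid W)$ small.* Let $\mu_w$ be the law of $s$ given $W=w$. Let $x_w$ be its mean and $\pi_w$ the product of its marginals. Put

$$E_w:=\{s:\ \|y(s)-y(x_w)\|_\infty>1/2\}.$$

Hoeffding's inequality and a union bound over the registers give

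$$\pi_w(E_w)\le2|R|\exp(-\theta^2n/8)\le2^{\Lambda}\exp\big(-2\Lambda(1+\tau)\big)\le2^{-\Lambda(1+\tau)} .$$

The relative entropy of $\mu_w$ with respect to $\pi_w$ is at least that between the two laws of the indicator of $E_w$. It is therefore at least $\mu_w(E_w)\Lambda(1+\tau)-1$. Its average over $w$ is at most $\tau$, by (2). Hence $\Pr(s\in E_W)\le1/\Lambda$.

If $s\notin E_W$, Lemma 6(i) shows that $Z$ is either $*$ or one of the at most $\Lambda$ registers active at $y(x_W)$. Conditioning also on whether $s\in E_W$, we get

$$H(Z\mid W)\le1+\log(\Lambda+1)+\frac{\log(|R|+1)}\Lambda\le\log\Lambda+3.\tag{7}$$

Since $Z$ is independent of $W$ given $s$, (6) and (7) yield

$$h\ \ge\ I(W;s)\ \ge\ I(W;Z)\ \ge\ \log K-\log\Lambda-6 .$$

That is, $2^h\cdot64\,d^2\Lambda\Delta^2\ge1$. It remains to note that $\Delta^2\le32\cdot231^2\,\Lambda^3(1+\tau+n\varepsilon^2)/n$. □

PROOF OF THEOREM 1:
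Take a procedure of cost $C$ that attains $(h,\tau,\varepsilon)$. Put $d:=\lceil2\log(n+C)\rceil+d_0$, where $d_0$ is a large absolute constant. Then $n+C\le2^{d/2}$.

On a legal input $z$, let Alice and Bob run the procedure in $\Gamma(z)$, each acting for the players of one team. They then draw $3d$ independent profiles from the outcome (3). For each draw they select the state with public randomness and announce their teams' realized actions, which takes $n$ bits.

For each profile $s$ so drawn, both compute $y(s)$. They exchange the records of the fewer than $d$ cells at level $M-1$ that have positive margin. If $\operatorname{next}$ maps one of these records to a label, they output that label. They thus find $v_M$ whenever some draw is revealing.

This protocol costs at most $C+3d(n+2\ell d)=O(d\,2^{d/2})$ bits, which is less than $c_02^d$ if $d_0$ is large enough.

Suppose that the inequality in Lemma 10 fails. Then, on every legal input, every $(h,\tau)$-simple $\varepsilon$-correlated equilibrium of $\Gamma(z)$ makes $y(s)$ revealing with probability greater than $1/d$. The protocol therefore succeeds with probability at least

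$$\tfrac23\big(1-(1-1/d)^{3d}\big)\ \ge\ \tfrac23\big(1-\exp(-3)\big)\ >\ 0.6,$$

contrary to Lemma 5. So the inequality in Lemma 10 holds. Since $d^2\Lambda^4=O(d^{18})$ and $d=O(\log(n+C))$, the theorem follows. □

## IV. Discussion

(a) None of the four quantities in Theorem 1 can be dropped, since each can bear the whole burden.

* With polynomial cost one attains $(\log(2n+1),0,0)$.
* With polynomial cost one also attains $(0,n,0)$, because every distribution is $(0,n)$-simple.
* With no communication one attains $(0,0,2)$.
* Disclosing all payoffs attains $(0,0,0)$, with $\log C=O(n)$.

Corollary 3 shows that the trade-off between $h$ and $\varepsilon$ is sharp up to logarithmic factors. We do not claim this for the trade-offs of $h$ against $\tau$ or against $C$. The exponent 18 has not been optimized, and the last example shows that it cannot be less than 1.

(b) The use of communication complexity to bound the speed of uncoupled dynamics is due to Vincent Conitzer and Tuomas Sandholm (2004) and to Hart and Yishay Mansour (2010). The latter showed that exact Nash equilibrium requires communication exponential in $n$, while correlated equilibrium requires only polynomial communication. Yakov Babichenko and Aviad Rubinstein (2017) proved a bound of $2^{\Omega(n)}$ for approximate Nash equilibrium. At $h=\tau=0$ their bound is stronger than ours. What Theorem 1 adds is the range between the two solution concepts, and the location in that range of the passage from hard to easy. We know of no earlier superpolynomial communication bound in these games, even for rank two.

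(c) Equilibria of low rank, also called "sparse," have been studied for their computational complexity. See Dylan J. Foster, Noah Golowich, and Sham M. Kakade (2023) for Markov games, and Binghui Peng and Rubinstein (2024) for extensive-form games. In their constructions the players infer the hidden component from earlier rounds, which is impossible in a one-shot game. For strategic-form games, Ioannis Anagnostides, Alkis Kalavasis, and Sandholm (2024) prove lower bounds against sum-of-squares algorithms, with two players and many actions. The recent preprint "On the Computation of Sparse Equilibria in Normal-Form Games" (2026) gives further hardness results and algorithms. Theorem 1 concerns a different resource. It holds for all protocols, and it bounds common information as well as rank.

(d) Several ingredients are borrowed. The hidden path is a two-party form of the "sink of verifiable line" problem of Tim Abbott, Daniel Kane, and Paul Valiant (2004); see also Nir Bitansky, Omer Paneth, and Alon Rosen (2015). Keeping logarithmically many points of the path in view echoes the pebbling argument in those papers. Lifting a path problem and embedding it in a game is the approach of Babichenko and Rubinstein (2017). Lemma 8 is an inequality of the kind discovered by Boris S. Kashin (1977) and familiar from compressed sensing.

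(e) Our games are built to be hard, and the theorem says nothing about special families such as potential games. Nor does it cover the differential equations of Hart and Mas-Colell (2003), in which the players observe real numbers exactly. A form of the law for such dynamics would need some substitute for the number of bits.

## APPENDIX

PROOF OF LEMMA 5:
We use the lifting theorem of Arkadev Chattopadhyay et al. (2021, Theorem 1.2), applied to the inner product, whose discrepancy on $b$-bit strings is at most $2^{-b/2}$. In this case it reads as follows.

*Take a search problem with $\nu$ input bits, and let $b\ge c_2\log\nu$, where $c_2$ is a suitable absolute constant. Replace each input bit by the inner product modulo 2 of a $b$-bit string held by Alice and a $b$-bit string held by Bob. If randomized decision trees with error $0.4+2^{-b/16}$ need $Q$ queries for the original problem, then public-coin protocols with error $0.4$ need $\Omega((Q-O(1))b)$ bits for the new one.*

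Our search problem has a table with $d+1$ bits per cell. The entry is $(1,v_{m+1})$ at $(m,v_m)$ and is zero elsewhere, where $v_1=0$. The task is to find $v_M$. On tables not of this form, any answer is allowed.

Take $b=\lceil c_2\log\nu\rceil=O(d)$ and $\ell=b(d+1)$. The record of a cell consists of the parties' strings for that cell, written as signs. The map $\operatorname{next}$ computes the $d+1$ inner products. It returns the last $d$ of them if the first is 1, and $\bot$ otherwise. Every input that encodes a table of the above form is legal. It therefore remains to show that success with probability $1/2$ requires $\Omega(2^d)$ queries.

Let $v_2,\dots,v_M$ be independent and uniform. Consider a deterministic algorithm that makes $Q\le M-2$ queries, and let each query return the entire entry of a cell. Define a fictitious run in which the $t$-th query is answered truthfully if its level is at most $t$, and by zero otherwise.

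In this run the $t$-th query depends only on $v_1,\dots,v_t$. Its answer is thus wrong with probability at most $2^{-d}$. The output depends only on $v_1,\dots,v_{Q+1}$, so it equals $v_M$ with probability at most $2^{-d}$. The real run coincides with the fictitious one unless some answer is wrong. Its probability of success is therefore at most $(Q+1)2^{-d}$. By averaging, the same bound holds for randomized algorithms. Success with probability $1/2$ on every table hence requires $Q\ge2^{d-1}-1$. □

PROOF OF PROPOSITION 2:
The method is that of Christos H. Papadimitriou and Tim Roughgarden (2008), in the exact form of Albert Xin Jiang and Kevin Leyton-Brown (2015). Hart and Mansour (2010) observed that it needs little communication.

Let $\rho(s)\in[-2,2]^{2n}$ have coordinates $\rho_{j,b}(s):=u^j(b,s^{-j})-u^j(s)$. Given rational multipliers $\gamma\in\mathbb R_+^{2n}$, let each player $j$ independently choose $b$ with probability proportional to $\gamma_{j,b}$ (uniformly, if both his multipliers vanish). Then $\mathbb E\langle\gamma,\rho(s)\rangle=0$.

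Fixing the actions one at a time, without increasing the conditional expectation, yields a profile with $\langle\gamma,\rho(s)\rangle\le0$. For this the players need only announce the conditional expectations of their own coordinates of $\rho$, ending with their coordinates of $\rho(s)$. These are rationals of length polynomial in $n$ and in the length of $\gamma$.

We thus have a separation oracle for the empty polyhedron

$$\{\gamma\ge0:\ \langle\gamma,\rho(s)\rangle\ge1\ \text{ for all } s\}.$$

The ellipsoid method (Martin Grötschel, László Lovász, and Alexander Schrijver, 1988, Ch. 6) makes polynomially many calls of polynomial length, after which the constraints returned already have no nonnegative solution. By the minimax theorem, some mixture of the corresponding profiles satisfies $\mathbb E\rho\le0$. By Carathéodory's theorem, $2n+1$ of them suffice. Their vectors $\rho(s)$ are public, so all players can compute the same mixture.

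The second claim follows by sampling, as in Babichenko, Siddharth Barman, and Ron Peretz (2014). Draw $k=\lceil8\ln(4n)/\varepsilon^2\rceil$ profiles independently from this equilibrium. By Hoeffding's inequality, their empirical distribution violates (1) with probability at most $2n\exp(-k\varepsilon^2/8)\le1/2$. A good sample thus exists, and the players can select the first one in a fixed order without further communication. □
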